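# Independence-Query Bounds for Robust Matroid Center in Doubling Metrics and on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Robust Matroid Center (RMC) problem we are given $n$ points of a metric space, a matroid of rank $k$ on them, and a number $z$. We must choose an independent set of centers that serves all but $z$ points within the smallest possible radius. Pietracaprina, Pucci and Soldà built coresets for inputs of doubling dimension $D$, which give ratio $3+\epsilon$ in polynomial time and ratio $1+\epsilon$ by exhaustive search. We determine how far these guarantees can be improved for general matroids accessed through an independence oracle.

Fix $\epsilon\in(0,1/2)$, and consider the least base $B$ for which a randomized algorithm reaches ratio $1+\epsilon$ with $B^k\,\mathrm{poly}(n)$ queries. For every integer $D\ge1$, this base is $\epsilon^{-D}/\log(1/\epsilon)$ up to a factor $2^{O(D)}$, with or without outliers. On the real line, outliers change the answer: the base is $\Theta(\epsilon^{-1/2})$ when $z$ is unrestricted and $\Theta(\epsilon^{-1/3})$ when $z=0$. The last upper bound counts queries only, while the others also bound the running time. Finally, with outliers, every ratio below 3 requires $\Omega(2^{k/2})$ queries already on the line. All lower bounds are unconditional.

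## 1 Introduction

Center-based clustering summarizes a dataset by a few of its points, chosen so that every other point is close to one of them. Applications often add two requirements. The centers may have to respect quotas or other side constraints, which are modeled by a matroid. Moreover, a few noisy points should not dictate the solution, so up to $z$ points may be discarded as outliers. Together, these requirements define the *Robust Matroid Center* (RMC) problem.

Pietracaprina, Pucci and Soldà [PPS20] showed that an instance of rank $k$ and doubling dimension $D$ can be shrunk to a coreset of $O(k(k+z)(c/\epsilon)^D)$ points, for a constant $c$. They extract a solution from the coreset in two ways. A solver for general metrics gives ratio $3+\epsilon$ in polynomial time. Exhaustive search gives ratio $1+\epsilon$, and examines up to
$$\big(O(k+z)\,(c/\epsilon)^D\big)^k$$
sets of centers.

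In both cases, low dimension is used only to make the coreset small. This paper asks how much it can also help in the extraction step, either by lowering the ratio 3 or by shortening the search.

### 1.1 Previous work

Chen, Li, Liang and Wang [CLLW16] gave a 3-approximation for $z=0$, and proved that ratios below 2 are NP-hard even on the line. Ratio 3 was extended to RMC in [HPST19, CN19]. In general metrics, beating 3 is NP-hard already for two group quotas [The26]. The same hardness holds in Euclidean space for the supplier version with a matroid constraint [LNW22]. On the line and for $z=0$, Angelidakis, Sergeev and Westermark [ASW21] obtained ratio 2.5 in polynomial time. The coresets of [PPS20] are developed further in [CPPS23].

For unconstrained $k$-center, ratio $1+\epsilon$ is achievable in time $k^k\epsilon^{-O(kD)}\mathrm{poly}(n)$ in doubling metrics [FM20], and in time subexponential in $k$ in Euclidean spaces of fixed dimension [AP02]. For dominating sets of constant size, exhaustive search is conditionally optimal [PW10]. We are not aware of earlier query lower bounds for approximating RMC in bounded dimension.

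We use several known ideas. Hiding one solution among the non-bases of a matroid is due to Lovász [Lov81] and to Jensen and Korte [JK82]; see [DKS24] for a recent application. Encoding a set system by two distances goes back to [HN79]. Our randomized algorithms use random separation [CCC06], and Lemma 1 is a fingerprint argument in the spirit of [KW82].

### 1.2 Our contribution

We consider general matroids given by an independence oracle, and randomized algorithms that succeed with probability at least $2/3$. For a fixed $\epsilon\in(0,1/2)$, we bound the least base $B$ such that $B^k\mathrm{poly}(n)$ queries suffice for ratio $1+\epsilon$. Logarithms are binary, and $D\ge 1$ is an integer. Corollaries 9 and 15 give the following bounds.

| Instances | Lower bound on $B$ | Upper bound on $B$ |
|---|---|---|
| Doubling dimension at most $D$, with $z=0$ or with any $z$ | $\dfrac{(1/(2\epsilon))^D}{8D\log(1/\epsilon)}$ | $\dfrac{32\,(3200/\epsilon)^D}{D\log(1/\epsilon)}$ |
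| Real line, any $z$ | $(1/(2\epsilon))^{1/2}$ | $(176/\epsilon)^{1/2}$ |
| Real line, $z=0$ | $(1/(4\epsilon))^{1/3}$ | $(2610/\epsilon)^{1/3}$ |

The first two upper bounds also hold for the running time. The third counts queries only.

The first row settles how much the exhaustive search of [PPS20] can be improved. The factor $k+z$ can be removed from the base, and a further factor $\log(1/\epsilon)$ can be saved. For fixed $D$, only a constant factor in the base remains to be gained.

The other two rows show that outliers make the problem strictly harder on the line. With outliers, an algorithm must in effect guess every second center. Without them, guessing every third center is necessary and sufficient.

We also prove that, with outliers, any ratio below 3 needs $\Omega(2^{k/2})$ queries on instances of $O(k^2)$ points on the line (Theorem 12). Hence no polynomial-time oracle algorithm can lower the constant 3 of [PPS20], and the ratio 2.5 of [ASW21] does not extend to the robust problem.

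Section 2 defines the model and develops the common tools. Section 3 treats doubling metrics, Section 4 treats the line, and Section 5 lists open questions.

## 2 Preliminaries

### 2.1 Matroids

Let $M=(V,I)$ be a matroid of rank $k\ge1$ on $n$ elements. A *query* asks whether a subset of $V$ belongs to $I$. A *loop* is an element that belongs to no independent set. We use two classical facts (see [Sch03]).

- **Matroid intersection.** A common independent set of maximum weight in two matroids can be found with polynomial time and polynomially many queries.
- **Rado's theorem.** Sets $L_1,\dots,L_\ell\subseteq V$ have distinct representatives forming an independent set if and only if $\mathrm{rank}(\bigcup_{i\in J}L_i)\ge|J|$ for all $J\subseteq\{1,\dots,\ell\}$. Such representatives can be found by matroid intersection.

The next lemma shows that the ranks of all unions of prefixes of a few lists can be learned with far fewer queries than there are unions.

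**Lemma 1 (Prefix ranks).** *Let $L_1,\dots,L_\ell$ be ordered lists, each of at most $n$ elements of $V$. With at most $2^{k+\ell}\ell n$ queries, one can determine the rank of $L'_1\cup\dots\cup L'_\ell$ for every choice of a possibly empty prefix $L'_i$ of each $L_i$.*

*Proof.* For a given choice of prefixes, start from $J=\emptyset$ and scan the lists one after the other. Let $v$ be the current element of the current list $L_i$. If $v\in J$ or $J\cup\{v\}$ is dependent, skip $v$. Otherwise, *test* whether $v\in L_i'$. If so, add $v$ to $J$; if not, move to the next list.

A list is abandoned only after its prefix has been scanned. Hence the final set $J$ is a maximal independent subset of the union of the prefixes, and $|J|$ is the required rank.

The execution depends on the prefixes only through the tests. At most $k$ tests are positive and at most $\ell$ are negative. So there are at most $2^{k+\ell}$ executions, each with at most $\ell n$ queries. We run all of them by exploring both outcomes of every test. ∎

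### 2.2 Definition of the problem

An instance of RMC consists of a finite metric space $(V,d)$, a matroid $M$ on $V$, and an integer $0\le z<n$. The *cost* of $S\subseteq V$ is the least $r$ such that at most $z$ points are farther than $r$ from $S$. The empty set has infinite cost. We write $r^*$ for the minimum cost of an independent set.

An *$\alpha$-approximation algorithm* receives $(V,d)$ and $z$ explicitly, and accesses $M$ by queries. With probability at least $2/3$, it must return an independent set of cost at most $\alpha r^*$.

The *query base* of a class of instances at ratio $\alpha$ is the infimum of the numbers $B\ge1$ such that some $\alpha$-approximation algorithm makes $O(B^kn^c)$ queries on the class, for some constant $c$.

All our lower bounds come from the following lemma.

**Lemma 2 (Hidden solution).** *Fix $(V,d)$, $z$, a set $F\subseteq V$ and a matroid $M_0$ on $V\setminus F$. Let $\mathcal H$ be a nonempty family of $\kappa$-subsets of $F$. Call $S\subseteq V$ admissible if $|S\cap F|\le\kappa$ and $S\setminus F$ is independent in $M_0$. Suppose that, for some $R>0$:*

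- **H1.** *Two distinct members of $\mathcal H$ share at most $\kappa-2$ points.*
- **H2.** *Every $H\in\mathcal H$ equals $S\cap F$ for some admissible $S$ of cost at most $R$.*
- **H3.** *Every admissible $S$ of cost at most $\alpha R$ has $S\cap F\in\mathcal H$.*

*Then every $\alpha$-approximation algorithm makes, in the worst case, at least $\frac23|\mathcal H|-1$ queries on some matroid of rank $\kappa+\mathrm{rank}(M_0)$ on $V$.*

*Proof.* For $H\in\mathcal H$, consider the subsets of $F$ of size at most $\kappa$ that are not in $\mathcal H\setminus\{H\}$. This family is closed under taking subsets. To check augmentation, let $X,Y$ belong to it, with $|X|>|Y|$. The only nontrivial case is $|Y|=\kappa-1$. If $X\setminus Y$ is a single point, adding it to $Y$ gives $X$. Otherwise, two points of $X\setminus Y$ give two extensions of $Y$, and by H1 at most one of them is in $\mathcal H$.

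So the family is a matroid of rank $\kappa$. Let $M_H$ be its direct sum with $M_0$. By H2 and H3, every correct output $S$ on $M_H$ has $S\cap F=H$.

Suppose that the algorithm makes at most $q$ queries on each $M_H$, and fix its random bits. Simulate it for at most $q$ queries, declaring $S$ independent exactly when $S$ is admissible and $S\cap F\notin\mathcal H$. Unless one of these queries has $S\cap F=H$, the run on $M_H$ coincides with the simulation. The output of the simulation is correct for at most one $H$. So the algorithm succeeds for at most $q+1$ sets $H$. Averaging over the random bits gives $q+1\ge\frac23|\mathcal H|$. ∎

Except in Theorem 13, all points of $V\setminus F$ will be loops, so that $\kappa=k$. We then call the points of $F$ *facilities* and the other points *clients*.

### 2.3 Doubling dimension and nets

As in [PPS20], $V$ has *doubling dimension* at most $D$ if every ball of radius $r$ is covered by at most $2^D$ balls of radius $r/2$, all balls being centered in $V$.

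**Proposition 3.** *Let $V$ have doubling dimension at most $D$, and let $0<s\le R$. A subset of a ball of radius $R$ whose pairwise distances exceed $s$ has at most $(4R/s)^D$ points.*

*Proof.* Apply the definition $\lceil\log(2R/s)\rceil$ times. This gives at most $(4R/s)^D$ balls of radius at most $s/2$, and each contains at most one point of the subset. ∎

Our algorithms share the following framework. They first compute a basis, which reveals $k$ and is optimal if $r^*=0$. They then try every positive pairwise distance as a radius $r$, and return the best independent set found. It therefore suffices to prove correctness for $r=r^*>0$.

Set $\delta=\epsilon r/2$ and greedily compute a *$\delta$-net* $P\subseteq V$. That is, pairwise distances in $P$ exceed $\delta$, and each $v\in V$ is assigned a point $\pi(v)\in P$ within distance $\delta$. For $p\in P$ and $X\subseteq P$, let
$$A_p=\{v\in V: d(v,p)\le r+\delta\},\qquad A(X)=\bigcup_{p\in X}A_p .$$
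If $|A(\pi(S))|\ge n-z$, then $S$ has cost at most $r+2\delta=(1+\epsilon)r$.

A *target* is a set $X=\pi(S)$ with $S$ independent, $|X|=|S|$ and $|A(X)|\ge n-z$. Thus $1\le|X|\le k$. For $r=r^*$ a target exists: take an optimal solution and keep one center for each value that $\pi$ takes on it.

A *plan* consists of a set $G\subseteq P$ of guessed points and of pairwise disjoint *groups* contained in $P\setminus G$. We require that $A_p\cap A_{p'}\subseteq A(G)$ whenever $p$ and $p'$ lie in different groups. The plan *captures* a target $X$ if:

- **C1.** Every point of $X\setminus G$ lies in a group, and no two lie in the same group.
- **C2.** $A_g\cap A(X)=\emptyset$ for every $g\in G\setminus X$.

**Lemma 4.** *Given a plan, one can compute an independent set in polynomial time, whose cost is at most $(1+\epsilon)r$ whenever the plan captures some target.*

*Proof.* Assign each point of $A(G)$ to one $g\in G$ whose set $A_g$ contains it, and let $A'_g$ be the set of points assigned to $g$. For $p$ in a group, let $A'_p=A_p\setminus A(G)$. From now on, treat each singleton $\{g\}$ with $g\in G$ as a further group.

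If $Y$ consists of at most one point from each group, the sets $A'_p$ with $p\in Y$ are disjoint. Hence
$$\sum_{p\in Y}|A'_p|\le|A(Y)|.$$
Equality holds for a captured target $X$. Indeed, let $v\in A(X)$. If $v\in A(G)$, then by C2 it is assigned to a point of $X$. Otherwise $v\in A'_p$ for some $p\in X\setminus G$.

Discard the points $v$ for which $\pi(v)$ is in no group, and give each remaining point the weight $|A'_{\pi(v)}|$. By matroid intersection, find an independent set $S$ of maximum weight that has at most one point in $\pi^{-1}(U)$ for each group $U$. If a target is captured, then $S$ has weight at least $n-z$, so $|A(\pi(S))|\ge n-z$. ∎

## 3 Bounds for doubling metrics

Throughout the rest of the paper, $\epsilon\in(0,1/2)$ and $D\ge1$ is an integer.

A ball of constant radius has room for about $\epsilon^{-D}$ facilities and as many clients, and perturbations of size about $\epsilon$ can encode any incidence relation between them. In view of Lemma 2, we want a relation with many minimum covers, no two of which differ in a single facility.

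**Lemma 5.** *For integers $1\le a\le t$, there is a relation "serves" between at most $t2^t$ facilities and at most $t2^t$ clients with the following properties. Serving all clients takes at least $a$ facilities. Exactly $2^{t(a-1)}$ sets of $a$ facilities serve all clients, and any two of them share at most $a-2$ facilities.*

*Proof.* The facilities are the pairs $(i,x)$ with $1\le i\le a$ and $x\in\mathbb F_2^t$. There are two kinds of clients.

- For each $i$, one client is served exactly by the facilities $(i,\cdot)$.
- For each $1\le j\le t$ and each $y\in\mathbb F_2^a$ of odd weight, the client $(j,y)$ is served by $(i,x)$ if and only if $x_j\ne y_i$.

There are $a+t2^{a-1}\le t2^t$ clients in total.

The clients of the first kind force one facility $(i,x^i)$ for each $i$. These $a$ facilities miss $(j,y)$ exactly when $(x^1_j,\dots,x^a_j)=y$. So they serve all clients if and only if $x^1+\dots+x^a=0$. This equation has $2^{t(a-1)}$ solutions, and two solutions cannot differ in just one summand. ∎

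We now build the metric. Let $h\ge1$ be the largest integer with $2^{-h}>\epsilon$, and set $g=Dh$ and $t=g-\lceil\log g\rceil\ge1$. Then
$$t2^t\le2^g,\qquad t\le g\le D\log(1/\epsilon),\qquad 2^t\ge\frac{2^g}{2g}\ge\frac{(1/(2\epsilon))^D}{2D\log(1/\epsilon)}. \tag{1}$$

Given $k\ge t$, let $m=\lceil k/t\rceil\le 2k/t$, and write $k=a_0+\dots+a_{m-1}$ with $1\le a_i\le t$. *Gadget* $i$ is the system of Lemma 5 with $a=a_i$. Its facilities form one *side* and its clients form the other. By (1), the points of each side can be labeled with distinct strings of length $h$ over an alphabet of size $2^D$.

Let $V$ be the disjoint union of the gadgets, with the following distances between distinct points.

- Two points on the same side of a gadget are at distance $2^{-j}$, where $j\in\{1,\dots,h\}$ is the first position at which their labels differ.
- A facility and a client of the same gadget are at distance $1$ if the facility serves the client, and at distance $1+2^{-h}$ otherwise.
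- Points of gadgets $i\ne i'$ are at distance $2^{b+2}$, where $b\ge0$ is the position of the most significant bit at which $i$ and $i'$ differ.

**Lemma 6.** *These distances form a metric of doubling dimension at most $D$.*

*Proof.* Each side is an ultrametric with distances in $[2^{-h},1/2]$. In a triangle that meets both sides of one gadget, the two crossing edges have length at least 1 and differ by at most $2^{-h}$. So each gadget is a metric of diameter at most 2. The distances between gadgets are at least 4 and form an ultrametric. Hence the triangle inequality holds throughout $V$.

It remains to split each ball of radius $r$ into at most $2^D$ sets of diameter at most $r/2$.

- Suppose $2^{-j}\le r<2^{1-j}$ for some $j\ge1$. The ball lies in one side, and it is a single point if $j>h$. Otherwise its labels agree before position $j$. Splitting by the $j$-th symbol gives sets of diameter at most $2^{-j-1}$.
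- Suppose $1\le r<4$. The ball lies in one gadget, and we split it by side.
- Suppose $2^{b+2}\le r<2^{b+3}$ for some $b\ge0$. The indices of the gadgets in the ball agree above bit $b$. Splitting by bit $b$ gives at most two sets of diameter at most $2^{b+1}$. ∎

**Theorem 7.** *Let $k\ge D\log(1/\epsilon)$. On instances of rank $k$ with $z=0$, doubling dimension at most $D$ and $n\le4k\epsilon^{-D}$, every $(1+\epsilon)$-approximation algorithm needs at least*
$$\frac23\left(\frac{(1/(2\epsilon))^D}{8D\log(1/\epsilon)}\right)^{k}-1$$
*queries.*

*Proof.* The space above has $n\le2mt2^t\le4k\epsilon^{-D}$ points. We apply Lemma 2 with $R=1$ and $\kappa=k$. Let $\mathcal H$ consist of the sets that contain, for each $i$, exactly $a_i$ facilities of gadget $i$, serving all its clients.

Condition H1 follows from Lemma 5. A member of $\mathcal H$ is within distance 1 of every client and within distance $1/2$ of every facility, which gives H2. A set of facilities of cost at most $1+\epsilon<1+2^{-h}$ serves all clients, so it has at least $a_i$ points in gadget $i$. If its size is at most $k$, it belongs to $\mathcal H$. This gives H3.

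Finally, $|\mathcal H|=2^{t(k-m)}\ge(2^t/4)^k$, and (1) yields the bound. ∎

The construction loses a factor $\log(1/\epsilon)$ per center, and the next theorem shows that this loss is necessary. Where many centers are close together, an algorithm saves by guessing them as an unordered set. Where there are few, it saves by leaving one of them to matroid intersection. The two savings balance at logarithmically many centers per region.

**Theorem 8.** *For instances of doubling dimension at most $D$ and any $z$, there is a $(1+\epsilon)$-approximation algorithm with running time*
$$\left(\frac{32\,(3200/\epsilon)^D}{D\log(1/\epsilon)}\right)^{k}\mathrm{poly}(n).$$
*The algorithm does not need to know $D$.*

*Proof.* Compute an $r$-net of $P$, and use it to partition $P$ into *regions*, each within distance $r$ of its own net point. Call two distinct regions $U,U'$ *adjacent* if $A(U)\cap A(U')\ne\emptyset$. The net points of adjacent regions are within distance $4r+2\delta\le5r$.

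Let $N$ be the maximum of 3 and the largest size of a region. Let $\Delta$ be one plus the maximum number of neighbors of a region. By Proposition 3,
$$N\le(8/\epsilon)^D,\qquad\Delta\le20^D.$$
Color the regions greedily with $\Delta$ colors, so that adjacent regions get different colors.

For each color, we repeat the following trial.

1. Make each region *active* independently with probability $1/\Delta$.
2. For each active region $U$, independently draw an integer $s\ge0$ with probability $2^{-s-1}$. If $s\le|U|$, add a uniformly random $s$-subset of $U$ to $G$.
3. Take as groups the sets $U\setminus G$, over all regions $U$ of the current color, and apply Lemma 4.

Step 3 defines a plan, because regions of the same color are not adjacent.

Fix a target $X$. Suppose that it meets $u$ regions, called *occupied*, in $t_1,\dots,t_u\ge1$ points. Some color is carried by at least $u/\Delta$ occupied regions. Consider a trial for this color, and set aside one point of $X$ in each occupied region of this color. Conditions C1 and C2 hold if both of the following events occur:

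- all occupied regions are active, and all their unoccupied neighbors are inactive;
- each occupied region contributes to $G$ exactly its points of $X$ that were not set aside.

There are at most $(\Delta-1)u$ unoccupied neighbors. So the first event has probability at least $(e\Delta)^{-u}\ge(e\Delta)^{-|X|}$.

Given the first event, the $i$-th occupied region must contribute a prescribed set of size $s_i\in\{t_i-1,t_i\}$. It does so with probability at least
$$2^{-s_i-1}\,s_i!\,N^{-s_i}\ \ge\ 8^{-t_i}\,t_i!\,N^{-s_i}.$$
Let $L=(\ln N)/\Delta$. We have $\sum_i s_i\le|X|-u/\Delta$, and $t!\,e^L\ge L^t$ for every integer $t\ge1$. So the second event has conditional probability at least
$$(8N)^{-|X|}N^{u/\Delta}\prod_{i=1}^u t_i!\;=\;(8N)^{-|X|}\prod_{i=1}^u\big(t_i!\,e^L\big)\;\ge\;\Big(\frac{L}{8N}\Big)^{|X|}.$$

A trial therefore succeeds with probability at least $\beta^{-k}$, where $\beta=8e\Delta^2N/\ln N$. Running $\lceil2\beta^k\rceil$ trials per color leaves a failure probability of at most $e^{-2}$. The number $\beta$ is computed from the instance alone. Since $x/\ln x$ increases for $x\ge3$, the bounds on $N$ and $\Delta$ show that $\beta$ is at most the stated base. ∎

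For fixed $\epsilon$ and $D$, the instances of Theorem 7 have $n=O(k)$, so polynomial factors do not affect the base. This gives the first row of the table.

**Corollary 9.** *At ratio $1+\epsilon$, the query base of the instances of doubling dimension at most $D$ is $\epsilon^{-D}/\log(1/\epsilon)$, up to a factor $2^{O(D)}$. The same holds for the subclass with $z=0$.*

## 4 Bounds for the real line

In this section $V\subset\mathbb R$, with the usual distance.

### 4.1 Instances with outliers

The lower bound uses the outlier budget to force two neighboring centers to shift by the same amount.

**Theorem 10.** *Let $k$ be even. On instances of rank $k$ on the line with $n=O(k/\epsilon)$ and $z<k/(4\epsilon)$, every $(1+\epsilon)$-approximation algorithm needs at least $\frac23(1/(2\epsilon))^{k/2}-1$ queries.*

*Proof.* Let $m=k/2$, $s=\lceil1/(2\epsilon)\rceil-1\ge1$, $R=2s$ and $z=sm$. A gadget has the following $6s+2$ points, from left to right:

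- $s$ clients at $-2s,-2s+2,\dots,-2$;
- the facilities $x_a=2a$, for $0\le a\le s$;
- $2s$ clients at $2s+1,2s+2,\dots,4s$;
- the facilities $y_b=4s+1+2b$, for $0\le b\le s$;
- $s$ clients at $6s+3,6s+5,\dots,8s+1$.

Let $V$ consist of $m$ integer translates of the gadget, at mutual distances greater than $R$. Distances are integers and $(1+\epsilon)R<R+1$. Hence cost at most $(1+\epsilon)R$ implies cost at most $R$.

We count the points of a gadget that its chosen facilities miss at radius $R$. The pair $\{x_a,y_b\}$ misses no facility. In the three blocks of clients it misses
$$a+2\max\{b-a,0\}+(s-b)=s+|a-b|$$
points. If no $x$-facility is chosen, the $2s+1$ leftmost points are missed, and symmetrically if no $y$-facility is chosen. The single facility $x_a$ misses $4s+1-a$ points, and the single facility $y_b$ misses $3s+1+b$ points. The empty set misses all $6s+2$ points.

It follows that $j$ facilities miss at least $5s-2sj$ points of their gadget, with equality only for the pairs $\{x_a,y_a\}$. For $j\ge3$ this holds because the bound is negative.

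Summing over the gadgets, a set of at most $2m$ facilities misses at least $sm=z$ points. Equality holds exactly when it consists of one pair $\{x_a,y_a\}$ in each gadget. These $(s+1)^m$ sets form a family satisfying H1–H3 with $\kappa=k$. Since $s+1\ge1/(2\epsilon)$, Lemma 2 gives the bound. ∎

**Theorem 11.** *For instances on the line and any $z$, there is a $(1+\epsilon)$-approximation algorithm with running time $(176/\epsilon)^{k/2}\,\mathrm{poly}(n)$.*

*Proof.* Let $\Gamma=11/\epsilon$. At most $4(r+\delta)/\delta+1\le\Gamma$ points of $P$ lie within distance $2(r+\delta)$ of any given point.

In one trial, put each point of $P$ into $G$ independently with probability $1/\Gamma$. The points of $G$ cut the line into open intervals, and the points of $P$ in each interval form a group. This is a plan, since $p<g<p'$ implies $A_p\cap A_{p'}\subseteq A_g$. Apply Lemma 4.

Let $X=\{p_1<p_2<\cdots\}$ be a target. The plan captures $X$ if $G$ contains $p_2,p_4,\dots$ and no other point within distance $2(r+\delta)$ of $X$. This has probability at least
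$$\Gamma^{-k/2}(1-1/\Gamma)^{\Gamma k}\ge(16\Gamma)^{-k/2}.$$
So $\lceil2(176/\epsilon)^{k/2}\rceil$ trials suffice. ∎

A coarser gadget rules out every ratio below 3. As in hardness proofs for supplier problems, it alternates facilities and clients. The outlier budget lets the unused facilities go unserved.

**Theorem 12.** *Let $1\le\alpha<3$ and let $k$ be even. On instances of rank $k$ on the line, with outliers and with $n=O(k^2)$, every $\alpha$-approximation algorithm needs at least $\frac23\,2^{k/2}-1$ queries.*

*Proof.* Choose $\eta\in(0,1/2)$ with $\alpha(1+\eta)<3-\eta$. Let $R=1+\eta$, $m=k/2$, $\mu=4m+1$ and $z=m\mu+4m$.

A gadget has facilities at $2,4,6,8$. It also has five clusters of distinct clients, within distance $\eta$ of $1,3,5,7,9$, of respective sizes $\mu,2\mu,2\mu,2\mu,\mu$. Take $m$ translates at mutual distances greater than 3. Let $\mathcal H$ consist of the $2^m$ sets that choose $\{2,6\}$ or $\{4,8\}$ in each gadget. Condition H1 is clear. At radius $R$, such a set misses $m\mu$ clients and at most $4m$ facilities, which gives H2.

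At radius $\alpha R$, a facility covers its two neighboring clusters and no other client. Count the missed clients of a gadget in units of $\mu$. The empty set misses 8 units, and a single facility misses at least 4. The pairs $\{2,6\}$ and $\{4,8\}$ miss 1 unit, and all other pairs miss at least 2. So $j$ facilities miss at least $5-2j$ units, with equality only for those two pairs.

Hence a set of at most $2m$ facilities that is not in $\mathcal H$ misses at least $(m+1)\mu>z$ clients. This gives H3, and Lemma 2 applies. ∎

### 4.2 Instances without outliers

When $z=0$, the geometry imposes only inequalities between the shifts of neighboring centers. We turn them into equalities with the help of the matroid, at the price of a third center per gadget.

**Theorem 13.** *Let $k\ge3/\epsilon$ be a multiple of 3. On instances of rank $k$ on the line with $z=0$ and $n=O(k/\epsilon)$, every $(1+\epsilon)$-approximation algorithm needs at least $\frac23(1/(4\epsilon))^{k/3}-1$ queries.*

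*Proof.* Let $m=k/3$ and $R=s=\lceil1/\epsilon\rceil-1$. Then $s\le m$ and $(1+\epsilon)s<s+1$. Let $V$ consist of $m$ integer translates of $\{0,1,\dots,5s+2\}$, at mutual distances greater than $s$. In the coordinates of the $i$-th translate, define
$$x_{i,a}=a,\qquad y_{i,a}=2s+1+a,\qquad w_{i,a}=4s+2+a\qquad(0\le a\le s).$$

The *histogram* of a sequence in $\{0,\dots,s\}^m$ records how many times each value occurs. There are $\binom{m+s}{s}\le4^m$ histograms. Fix one, $(m_0,\dots,m_s)$, that is shared by at least $((s+1)/4)^m$ sequences.

Let $F$ be the set of all $y$-points, and let $\kappa=m$. Let $\mathcal H$ consist of the sets $\{y_{1,b_1},\dots,y_{m,b_m}\}$ whose sequence $(b_i)$ has the fixed histogram. For each $a$, the partition matroid $M_0$ allows at most $m_a$ of the points $x_{1,a},\dots,x_{m,a}$, and at most $m_a$ of the points $w_{1,a},\dots,w_{m,a}$. All remaining points are loops. The total rank is $\kappa+\mathrm{rank}(M_0)=3m$.

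Distinct sequences with the same histogram differ in at least two positions, which gives H1. The three points $x_{i,a},y_{i,a},w_{i,a}$ cover their translate at radius $s$, which gives H2.

For H3, let $S$ be admissible of cost at most $(1+\epsilon)s$, hence at most $s$. In each translate, covering the points $0$, $2s+1$ and $5s+2$ requires an $x$-point, a $y$-point and a $w$-point, respectively. Since $S$ has at most $m$ points of each type, it contains exactly three points $x_{i,a_i},y_{i,b_i},w_{i,c_i}$ in translate $i$.

If $b_i>a_i$, the point $s+1+a_i$ is not covered. If $c_i>b_i$, the point $3s+2+b_i$ is not covered. Thus $a_i\ge b_i\ge c_i$ for all $i$.

The capacities $m_a$ add up to $m$, so both $(a_i)$ and $(c_i)$ have the fixed histogram. In particular $\sum_i a_i=\sum_i c_i$, which forces $a_i=b_i=c_i$ for all $i$. Hence $S\cap F\in\mathcal H$. Since $s+1\ge1/\epsilon$, Lemma 2 gives the bound. ∎

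No construction with fewer centers per gadget can raise the exponent. Once every third center is fixed, each remaining center has a preferred direction, and Lemma 1 handles all of them at once.

**Theorem 14.** *For instances on the line with $z=0$, there is a deterministic $(1+\epsilon)$-approximation algorithm that makes $(2610/\epsilon)^{k/3}\,\mathrm{poly}(n)$ queries. No such bound is claimed for its running time.*

*Proof.* For $r=r^*$, the set $V$ is covered by $k$ intervals of length $2r$. So $|P|\le k(2r/\delta+1)\le5k/\epsilon$, and we skip every radius for which $P$ is larger.

We enumerate all $G\subseteq P$ with $|G|\le k/3$. There are at most $(15e/\epsilon)^{k/3}$ such sets. The points of $G$ cut the line into $|G|+1$ open intervals, called *gaps*. We form the following lists.

- For each $g\in G$, one list contains $\pi^{-1}(g)$ in any order.
- For each gap, let $W$ be its set of points of $V\setminus A(G)$. If $W\ne\emptyset$, the gap gets two lists. Its *left list* contains the points $v$ with $\min W\in A_{\pi(v)}$, by nonincreasing $\pi(v)$. Its *right list* contains the points $v$ with $\max W\in A_{\pi(v)}$, by nondecreasing $\pi(v)$.

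There are at most $3|G|+2\le k+2$ lists. We apply Lemma 1 to them, using $4^k\,\mathrm{poly}(n)$ queries.

Call a collection of nonempty prefixes of distinct lists *safe* if every set $S'$ obtained by picking one point from each prefix has $A(\pi(S'))=V$. Safety does not depend on the matroid, and all ranks in Rado's condition are now known. So, without further queries, we can search for a safe collection that has an independent set of distinct representatives. If one exists, matroid intersection finds the representatives, and their cost is at most $(1+\epsilon)r$. The total number of queries is $(64\cdot15e/\epsilon)^{k/3}\,\mathrm{poly}(n)$, which is within the stated bound.

It remains to show that the search succeeds for some $G$. Let $X=\pi(S)=\{p_1<p_2<\cdots\}$ be a target, and take $G=\{p_3,p_6,\dots\}$. Put the whole list of each $g\in G$ into the collection. Any choice from these lists covers $A(G)$.

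Consider a gap with $W\ne\emptyset$. It contains at most two points of $X$, and their sets $A_p$ cover $W$. Indeed, if $v\in W$ belonged to $A_p$ for some $p$ outside the gap, an endpoint $g\in G$ of the gap would be at least as close to $v$ as $p$ is. This would give $v\in A(G)$.

Let $p\in X$ be a point of the gap with $\min W\in A_p$. Add to the collection the prefix of the left list that ends at the point of $S\cap\pi^{-1}(p)$. Every $v$ in this prefix has $\pi(v)\ge p$ and $\min W\in A_{\pi(v)}$. Hence $A_{\pi(v)}\supseteq A_p\cap W$.

If $A_p$ does not contain $W$, then it does not contain $\max W$. In that case $\max W\in A_{p'}$, where $p'$ is the second point of $X$ in the gap. Add the prefix of the right list that ends at the point of $S\cap\pi^{-1}(p')$. Symmetrically, every $v$ in this prefix has $A_{\pi(v)}\supseteq A_{p'}\cap W$.

The resulting collection is safe, and it has distinct representatives in the independent set $S$. ∎

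Theorems 10, 11, 13 and 14 give the last two rows of the table.

**Corollary 15.** *At ratio $1+\epsilon$, the query base of the instances on the real line is $\Theta(\epsilon^{-1/2})$. For the subclass with $z=0$, it is $\Theta(\epsilon^{-1/3})$.*

**Remarks on loops and coresets.** The lower bounds also hold for matroids without loops, at the price of one unit of rank. Add a tight, distant cluster of $z+1$ points, and make these points and all former loops a single parallel class. A good solution must spend its one center of this class in the new cluster. In Theorem 7 the cluster is one point, which can be treated as an extra gadget without raising the dimension.

The algorithms of Theorems 8 and 11 can replace exhaustive search on the coreset of [PPS20], whose points carry multiplicities. It suffices to count covered points with multiplicity, and to start from a basis of maximum total multiplicity. The packing bound of Proposition 3 is inherited by subsets of $V$.

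## 5 Concluding remarks

For general matroids given by an oracle, the constant 3 of [PPS20] cannot be lowered in polynomial time, even on the line. For ratio $1+\epsilon$ and fixed doubling dimension, the base of the exponential cost is now known up to a constant factor.

Our lower bounds do not cover partition matroids or matroids given by an explicit matrix, where smaller bases may be possible. We also leave three questions open:

- Can the query bound of Theorem 14 be matched in running time?
- How does the base on the line move from $\epsilon^{-1/3}$ to $\epsilon^{-1/2}$ as $z/k$ grows to $1/\epsilon$?
- What is the base in Euclidean spaces of dimension at least two?
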